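# One-Sided Overfitting in High-Dimensional Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regression fits a convex function by least squares and predicts with the maximum of the fitted hyperplanes. In fixed dimension it overfits near the boundary, and a bound on the subgradients restores uniform consistency. We determine what it fits and predicts when the dimension $d$ grows. We assume i.i.d. normal, uniform, or log-normal covariates, uniformly integrable squared responses, and $\log n\ge \sqrt d(\log d)^3$. The regression function is otherwise arbitrary, and the subgradients may be restricted to any polyhedron or compact convex set containing the origin. We prove that the fitted values are asymptotically the responses clipped between two deterministic convex functions, given by an explicit population problem. For additive errors that are unbounded below, the predictions of every solution follow the lower function above every fixed level. For such errors, the predictions tend to $-\infty$ if $n^{4/d}/d\to0$, even under a fixed Lipschitz bound. If $n^{4/d}/d$ has a positive finite limit, we obtain the exact limits of the in-sample risk and of the predictions, for normal or uniform covariates and a family of single-index regression functions.

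*Keywords:* Convex regression, Overfitting, High dimension, Lipschitz regularization, Weight restriction, Floating function

## 1 Introduction

Convex regression (CR) estimates a regression function by least squares under the sole restriction of convexity (Hildreth, 1954; Kuosmanen, 2008). It returns a fitted value and a hyperplane at every observation, and it predicts with the maximum of these hyperplanes. Both outputs matter in practice. In energy regulation, for example, the residuals are used to assess efficiency, and the predictions set acceptable costs for later periods (Kuosmanen, 2012; Liao et al., 2024).

When the number $d$ of covariates is fixed, CR is consistent in the interior of the domain (Seijo and Sen, 2011; Lim and Glynn, 2012) but overfits at the boundary (Ghosal and Sen, 2017; Liao et al., 2024). Remedies include Lipschitz convex regression (LCR; Balázs et al., 2015; Mazumder et al., 2019) and penalized convex regression (PCR; Bertsimas and Mundru, 2021). Liao et al. (2024) introduced augmented Lipschitz convex regression (ALCR) and weight-restricted convex regression (WRCR), which confine the subgradients to a ball and to a box. They proved that both estimate the regression function uniformly consistently. They left open how CR behaves when there are many covariates.

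Existing theory does not answer this question. The risk bounds of Han and Wellner (2016), Kur et al. (2024), Wang (2026), and Cheng and Zhang (2026) give orders of magnitude for fixed $d$. In growing dimension, exponentially many normal points can be in convex position (Chen et al., 2017; see also Dyer et al., 1992), and CR then interpolates. Neither a risk bound nor an interpolation statement tells us which function is being estimated. Predictions are a further difficulty, because they depend on subgradients that least squares does not determine.

This paper identifies both the fitted values and the predictions. Throughout, $d\to\infty$, the covariates are i.i.d. normal, uniform, or log-normal, the squared responses are uniformly integrable, and $\log n\ge\sqrt d(\log d)^3$. We make three contributions.

*Characterization of the overfitting behavior*: There are deterministic convex functions $g\le g^{[n]}$ such that the fitted value at $x_i$ is asymptotically $y_i$ clipped to $[g(x_i),g^{[n]}(x_i)]$. This holds for CR, LCR, ALCR, and WRCR alike, and neither convexity nor the subgradient restriction has to be correct. If the errors are additive and unbounded below, every choice of subgradients predicts $g$ above every fixed level. Overfitting is therefore one-sided. Responses below the prediction are not overfitted, while responses above it are absorbed up to the level $g^{[n]}$.

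*The limits of hard bounds*: For such errors, if $n^{4/d}/d\to0$, the prediction at a new point tends to $-\infty$ in probability. This happens for CR and under any Lipschitz bound that stays away from zero, even if the regression function is constant. Thus a correct bound, which suffices in fixed dimension, fails at every exponential sample size.

*Exact limits at the critical sample size*: Suppose that $n^{4/d}/d$ has a positive finite limit. For the same errors, normal or uniform covariates, and a family of single-index regression functions, we reduce the population problem for CR to one dimension. This gives the limits of the training error, the in-sample risk, and the predictions. For normal covariates the formula also covers a Lipschitz bound.

The proofs borrow several ideas. The function $g^{[n]}$ is a variant of the floating function of Li et al. (2019), and the link between floating bodies and random samples goes back to Bárány and Larman (1988). Raising tangent planes over small caps is the standard device behind lower bounds for convex classes (Bronshtein, 1976). We use compression to obtain generalization, in the spirit of Littlestone and Warmuth (1986), and hypercontractivity to obtain the spreading of small sets, as in Ahlswede and Gács (1976). The main new step is Lemma 2. It shows that in high dimensions a collection of small caps is invisible at a new point, even when the probabilities of the caps add up to much more than one.

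Section 2 defines the estimators and the population problem. Section 3 states the characterization, Section 4 treats hard bounds, and Section 5 treats the critical sample size. Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Convex regression

Given data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and a convex set $K\subset\mathbb R^d$, consider

$$
\begin{aligned}
R_n=\min\quad&\frac1n\sum_{i=1}^n(y_i-f_i)^2\\
\text{s.t.}\quad&f_j\ge f_i+\beta_i^T(x_j-x_i),\qquad \beta_i\in K,\qquad i,j=1,\dots,n.
\end{aligned}\tag{1}
$$

A solution defines the predictor

$$
\hat f_n(x)=\max_{1\le i\le n}\{\hat f_i+\hat\beta_i^T(x-x_i)\}.\tag{2}
$$

The choice $K=\mathbb R^d$ gives CR, and the nonnegative orthant gives monotone CR. A ball gives LCR or ALCR, and a box gives WRCR. PCR takes $K=\mathbb R^d$ and adds $(\lambda/n)\sum_i\|\beta_i\|^2$ to the objective. Subtracting an affine function with slope $b\in K$ from the responses replaces $K$ by $K-b$. We use this to normalize $0\in K$, and our assumptions refer to the normalized responses.

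The fitted values in (1) are unique, but the subgradients are not. We impose no selection rule. Call a random function $\hat f_n$ a *near-solution* if it is a maximum of at most $n$ affine functions with slopes in $K$ and

$$
\mathbb E\,\frac1n\sum_{i=1}^n(y_i-\hat f_n(x_i))^2-\mathbb ER_n\to0 .
$$

Every measurable version of (2) is a near-solution, including the minimum-norm version of Liao et al. (2024).

### 2.2 The population problem

Let $(X,Y)$ be a new observation, independent of the data, and let $\mu$ be the law of $X$. Let $\mathcal A_K$ be the set of affine functions with slopes in $K$. Let $\mathcal G_K$ be the set of finite functions on $\mathbb R^d$ that are suprema of members of $\mathcal A_K$. For $g\in\mathcal G_K$ and $k\ge1$, define the *floating function*

$$
g^{[k]}(x)=\sup\{\ell(x):\ \ell\in\mathcal A_K,\ \mu(\ell>g)\le1/k\}.\tag{3}
$$

We call the hyperplanes in (3) *admissible*. The function $g^{[k]}$ is convex, possibly infinite, and at least $g$. Put

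$$
u_{g,k}(x,y)=\operatorname{med}\{g(x),\,y,\,g^{[k]}(x)\}.
$$

The population problem is

$$
V_k=\inf_{g\in\mathcal G_K}\mathcal L_k(g),\qquad
\mathcal L_k(g)=\mathbb E\big[(g(X)-Y)_+^2+(Y-g^{[k]}(X))_+^2\big].\tag{4}
$$

Equivalently, $\mathcal L_k(g)=\mathbb E(Y-u_{g,k}(X,Y))^2$. So (4) is least squares in which a response costs nothing if it falls between $g$ and its floating function. Note that $V_k$ is nondecreasing in $k$ and at most $\mathbb EY^2$.

### 2.3 Notations

The $k$th coordinate of $x$ is $x(k)$, and $\|x\|$ is the Euclidean norm. We write $\vee$, $\wedge$, and $\operatorname{med}$ for maximum, minimum, and median. We set $t_+=t\vee0$ and $[t]_M=\operatorname{med}\{-M,t,M\}$. The empirical norm is $\|f\|_n^2=n^{-1}\sum_if(x_i,y_i)^2$. All limits are taken as $d\to\infty$. The sample size, the set $K$, and the law of $(X,Y)$ may depend on $d$.

## 3 The overfitting problem in high dimensions

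We use the following assumptions.

**A1.** The coordinates of $X$ are i.i.d. with a fixed law $\nu$, which is standard normal, uniform on $[0,1]$, or standard log-normal.

**A2.** The observations are i.i.d. copies of $(X,Y)$, and $Y^2$ is uniformly integrable as $d$ varies.

**A3.** $K$ is a polyhedron or a compact convex set, and $0\in K$.

**A4.** $\log n\ge\sqrt d(\log d)^3$.

**A5.** $Y=f_0(X)+\varepsilon$, where $\varepsilon$ is independent of $X$. The law of $\varepsilon$ does not depend on $d$, has mean zero and finite variance, and is unbounded below.

The main result needs A5 only in its last part.

**Theorem 1.** *Assume A1–A4. Let $g\in\mathcal G_K$ be any deterministic sequence with $\mathcal L_n(g)-V_n\to0$, and let $\hat f_n$ be any near-solution.*

*(i) We have $\mathbb ER_n-V_n\to0$ and*

$$
\mathbb E\,\frac1n\sum_{i=1}^n\Big(\hat f_n(x_i)-\operatorname{med}\{g(x_i),\,y_i,\,g^{[n]}(x_i)\}\Big)^2\to0 .
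$$

*(ii) We have $(\hat f_n(X)-Y)_+-(g(X)-Y)_+\to0$ in probability.*

*(iii) If A5 also holds, then $\hat f_n(X)\vee t-g(X)\vee t\to0$ in probability for every fixed $t\in\mathbb R$.*

If $g(X)$ is bounded in probability, part (iii) says that $\hat f_n(X)-g(X)\to0$. The truncation at $t$ is there because $g(X)$ can tend to $-\infty$, as Section 4 shows.

**Remark 1.** By (i) and (ii), the negative parts of the residuals $y_i-\hat f_n(x_i)$ have asymptotically the same distribution as the negative part of the prediction error $Y-\hat f_n(X)$. Deviations above $g$, in contrast, are reduced by as much as the width $g^{[n]}-g$. For a cost function, the fit thus measures low costs correctly relative to the predictor and absorbs high costs.

**Remark 2.** The residuals of (1) sum to zero. Hence (i) gives

$$
\mathbb EY-\mathbb Eg(X)=\mathbb E\big(Y\wedge g^{[n]}(X)-g(X)\big)_++o(1).
$$

The downward bias of $g$ equals the average amount absorbed in the sample.

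**Remark 3.** Assumption A3 is preserved by invertible linear maps. Theorem 1 therefore also holds for invertible affine images of the designs in A1. These include normal covariates with any nonsingular covariance matrix and uniform covariates on any hyperrectangle.

## 4 Lipschitz and weight restrictions

In this section, we show that a hard bound of fixed size does not prevent the predictions from collapsing. For $s>0$ let $K_s=[0,s/\sqrt d]^d$. This is the natural scale for a box, since an affine function whose coefficients are of order $1/\sqrt d$ has variance of order one. The box $K_s$ lies in the nonnegative orthant and in the centered ball of radius $s$.

**Theorem 2.** *Assume A1–A5 and $n^{4/d}/d\to0$. Suppose that $K\supset K_s$ for some fixed $s>0$; the set $K$ may depend on the data. Then $\mathbb ER_n\to0$, and every measurable version of (2) satisfies*

$$
\hat f_n(X)\to-\infty\quad\text{in probability.}
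$$

*The PCR predictor has the same limit if its penalty parameter is bounded.*

The boundary overfitting of fixed dimension affects a vanishing part of the domain. The failure in Theorem 2 affects almost all of it.

**Remark 4.** Letting the bound shrink does not give a nonparametric remedy. For normal or uniform covariates, the Poincaré inequality shows that the ALCR predictor with radius $L$ is within $L$ of an affine function in $L^2(\mu)$. In the range of Theorem 2, no deterministic sequence of radii therefore gives consistent predictions unless $f_0$ is asymptotically affine.

## 5 The critical sample size

In this section, we solve (4) when $n^{4/d}/d$ has a positive finite limit and $\nu$ is normal or uniform. The solution depends on $x$ through a single convex index.

For normal covariates, let $a\equiv1/\sqrt2$ and $v(t)=(t^2-1)/\sqrt2$. For uniform covariates, let $a$ maximize

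$$
\int_0^1\log b-\frac12\int_0^1(b'')^2\tag{5}
$$

over nonnegative $b\in H^2[0,1]$ with $b=b'=0$ at both endpoints, and let $v=a''$. In both cases $v$ is convex, with mean zero and variance one under $\nu$; see Lemma 6. Let $h(\nu)$ be the differential entropy of $\nu$, and define

$$
Z(x)=\frac1{\sqrt d}\sum_{k=1}^dv(x(k)),\qquad
\kappa_d=c_\nu\sqrt d\,n^{-2/d},\qquad
c_\nu=\frac{\exp\{2h(\nu)-\int\log a\,d\nu\}}{4\pi e}.
$$

The constant $c_\nu$ is $1/\sqrt2$ for normal covariates and numerically about $1.36$ for uniform covariates.

For $0<L\le\infty$, let $\mathcal H_L$ be the set of convex nondecreasing functions $\mathbb R\to\mathbb R$ with slope at most $L/\sqrt2$. Let $\zeta$ be standard normal and independent of $\varepsilon$.

**Theorem 3.** *Assume A1, A2, and A5, with $\nu$ normal or uniform, and let $\kappa_d\to\kappa\in(0,\infty)$. Either let $K=\mathbb R^d$ and $L=\infty$, or let $\nu$ be normal and let $K$ be the centered ball of fixed radius $L>0$. Suppose that $f_0=F(Z)$ for a fixed Lipschitz function $F\in\mathcal H_L$. Then*

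$$
V=\min_{\varphi\in\mathcal H_L}\mathbb E\operatorname{dist}\big(F(\zeta)+\varepsilon,\ [\varphi(\zeta),\varphi(\zeta+\kappa)]\big)^2\tag{6}
$$

*is attained. Let $\varphi$ be a minimizer and put $U=\operatorname{med}\{\varphi(\zeta),F(\zeta)+\varepsilon,\varphi(\zeta+\kappa)\}$. Every near-solution satisfies the following.*

*(i) $\mathbb ER_n\to V$ and $\mathbb E\|\hat f_n-f_0\|_n^2\to\mathbb E(U-F(\zeta))^2$.*

*(ii) For an index $I$ chosen uniformly at random,*

$$
\hat f_n(x_I)-\operatorname{med}\{\varphi(Z(x_I)),\,y_I,\,\varphi(Z(x_I)+\kappa)\}\to0\quad\text{in probability.}
$$

*(iii) $\hat f_n(X)-\varphi(Z(X))\to0$ in probability, and $\mathbb E\varphi(\zeta)<\mathbb EF(\zeta)$.*

The sample size, the dimension, and the covariate distribution enter (6) only through $\kappa$. A Lipschitz bound enters only by limiting the slope of $\varphi$. It caps the width of the absorbing band at $L\kappa/\sqrt2$, but no positive bound removes the downward bias.

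**Remark 5.** By the normalization in Section 2.1, the case $F=0$ covers CR at every affine regression function.

## 6 Conclusions

Under A1–A4, convex least squares in high dimensions fits a band. Its lower edge is a convex function, and its upper edge is the floating function of the lower edge. The fitted values are the responses clipped to the band, and under A5 the predictions follow the lower edge. This description covers the unrestricted, monotone, Lipschitz, and weight-restricted estimators at once.

Several questions remain. We do not treat sample sizes below the range of A4, or dependent covariates beyond those of Remark 3. We give no rates, so the accuracy of the approximation at moderate $d$ is not established. We also have no one-dimensional reduction of (4) for box restrictions.

## Appendix: Proofs

### A.1 Conventions and cited results

The letters $C$ and $c_0$ denote positive constants that do not depend on $d$. Set

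$$
\tau=\frac1{\sqrt d\log d},\qquad B=\lfloor n^{\tau/6}\rfloor,\qquad M=\log\log d .
$$

By A4, $B$ eventually exceeds every fixed power of $d\log n$. By A2, $\mathbb E(|Y|-M)_+^2\to0$. Each law in A1 has all moments and a density bounded by one.

Lemmas 3 and 4 concern a sample of any size $N\in[n,nB^2]$. Let $f^*$ be the optimal vector of fitted values in (1) for that sample. A function $f\in\mathcal G_K$ has a subgradient in $K$ at each point, so its values are feasible. The feasible vectors form a closed convex set, and hence

$$
R_N+\|f-f^*\|_N^2\le\|y-f\|_N^2\qquad(f\in\mathcal G_K).\tag{A.1}
$$

Every family of affine functions has a countable subfamily with the same supremum. The hyperplanes chosen below can therefore be chosen measurably.

We use four standard results.

* **Hypercontractivity** (Nelson, 1973). If $\xi,\xi'$ are jointly normal standard vectors with $\mathbb E\xi\xi'^T=\rho I$ and $0<\rho<1$, then $\mathbb P(\xi\in A,\xi'\in A')\le\{\mathbb P(\xi\in A)\mathbb P(\xi'\in A')\}^{1/(1+\rho)}$.
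* **The VC inequality** (Vapnik and Chervonenkis, 1971). If a class of sets has at most $e^H$ traces on any $2N$ points, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{(H+1)/N}$. Halfspaces have at most $(2N+1)^{d+1}$ traces.
* **A lower tail bound** (Maurer, 2003). For i.i.d. $\Lambda_i\ge0$, we have $\mathbb P(N^{-1}\sum_i\Lambda_i\le\mathbb E\Lambda_1-t)\le\exp\{-Nt^2/(2\mathbb E\Lambda_1^2)\}$.
* **Le Cam's lemmas** (van der Vaart, 1998, Chapter 6). Suppose that $Z\Rightarrow N(0,1)$ under $\mu$ and that probability densities $r$ satisfy $\log r-\Delta Z+\Delta^2/2\to0$ in $\mu$-probability. Then $r\mu$ is contiguous to $\mu$. If $(Z,\Gamma)$ has a limit law under $\mu$, its limit law under $r\mu$ is that law weighted by $e^{\Delta z-\Delta^2/2}$.

### A.2 Flattening steep hyperplanes

For $|c|\le M$ and an affine function $\ell$ with slope $\beta$, define

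$$
\ell^c=c+\min\{1,d^2/\|\beta\|\}\,(\ell-c).
$$

This function lies pointwise between $\ell$ and $c$, and its slope has norm at most $d^2$. It belongs to $\mathcal A_K$ if $\ell$ does.

**Lemma 1.** *For any family of affine functions, $[\sup\ell^c]_M=[\sup\ell]_M$ outside a set $S$ with $\mu(S)\le8M/\sqrt d$. If the family has $k$ members, $S$ is the difference of two intersections of at most $k$ halfspaces.*

*Proof.* Only the steep members, those with $\|\beta\|>d^2$, are changed. Let $s(x)$ be the supremum of $(\ell(x)-c)/\|\beta\|$ over them, and let $r=2M/d^2$. If $s(x)\le-r$, all steep members are at most $-M$ at $x$, before and after flattening. If $s(x)>r$, both clipped suprema equal $M$. So we may take $S=\{-r<s\le r\}$.

A point $x\in S$ lies in the convex set $\{s\le r\}$. Every unit vector has a coordinate of size at least $1/\sqrt d$. Hence one of the $2d$ coordinate shifts of length $2r\sqrt d$ takes $x$ out of this set. For a given shift, the points with this property form an interval of length at most $2r\sqrt d$ on each parallel line. Thus $\mu(S)\le2d\cdot2r\sqrt d=8M/\sqrt d$. ∎

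### A.3 Small caps are invisible

**Lemma 2.** *Fix $C_1$. Let $g\ge-M$ be convex with $\mathbb Eg(X)_+^2\le C_1$. Let $\ell_1,\dots,\ell_k$, where $k\le nB^2$, be affine functions with slopes of norm at most $d^2$ and with $\mu(\ell_i>g)\le B^2/n$. Then*

$$
\mathbb E\big(\max_i\ell_i(X)-g(X)\big)_+^2\to0,
$$

*uniformly over all such $g,\ell_1,\dots,\ell_k$.*

*Proof.* Add $M$ to all the functions, so that $g\ge0$ and $\mathbb Eg(X)^2\le CM^2$. Put $\ell_*=0\vee\max_i\ell_i$ and $f=g\vee\ell_*$. For large $C$, the set $\{g\le CM,\ \|x\|\le C\sqrt d\}$ has probability at least $1/2$. Each $\ell_i$ is therefore at most $g$ somewhere on it. It follows that

$$
\ell_*(x)\le CM+d^2(\|x\|+C\sqrt d),\qquad\mathbb E\ell_*(X)^4\le Cd^{10}.\tag{A.2}
$$

**Step 1: a conditional mean of $X$ with nearly the same law.** Write $X=T(\xi)$ coordinatewise. Here $\xi$ is standard normal, and $T$ is the identity, the normal distribution function, or the exponential. Let $\xi'$ be standard normal with correlation $\rho=1-\tau$ to $\xi$. A Gaussian integral gives

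$$
\bar X:=\mathbb E[X\mid\xi']=T(\rho'\xi'+s\mathbf 1).
$$

In the three cases, $(\rho',s)$ equals $(\rho,0)$, $(\rho/\sqrt{2-\rho^2},0)$, and $(\rho,(1-\rho^2)/2)$. In each case $|1-\rho'|+|s|\le C\tau$.

The log-likelihood ratio of $N(s\mathbf 1,\rho'^2I)$ to $N(0,I)$ at $z$ is at most

$$
C\tau\big(\big|\|z\|^2-d\big|+|\mathbf 1^Tz|\big)+C\tau^2d
$$

in absolute value. By Bernstein's inequality, the bracket is at most $\sqrt d(\log d)^{3/4}$ outside a set of standard normal probability $\epsilon_d\le C\exp\{-c_0(\log d)^{3/2}\}$. Hence every function $\phi\ge0$ satisfies

$$
\mathbb E\phi(X)\le\{1+C(\log d)^{-1/4}\}\,\mathbb E\phi(\bar X)+\{\epsilon_d\,\mathbb E\phi(X)^2\}^{1/2}.\tag{A.3}
$$

**Step 2: $X$ rarely lies in the cap that is active at $\bar X$.** Let $E_i$ be the event that $i$ is the first index with $f(\bar X)=\ell_i(\bar X)>g(\bar X)$. These events are disjoint and determined by $\xi'$. Put

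$$
Q=\sum_i1_{E_i}\,(\ell_i(X)-g(X))_+ .
$$

Let $\alpha=1/(1+\rho)\ge1/2$. Hypercontractivity and the bound $\sum_i\mathbb P(E_i)^\alpha\le k^{1-\alpha}=k^{\rho\alpha}$ give

$$
\mathbb P(Q>0)\le\sum_i\Big(\mathbb P(E_i)\frac{B^2}n\Big)^\alpha\le\Big(\frac{k^\rho B^2}{n}\Big)^\alpha\le(B^4n^{-\tau})^\alpha\le\frac1B .
$$

Since $Q\le\ell_*(X)$, (A.2) yields $\mathbb EQ\le Cd^{5/2}B^{-1/2}$.

**Step 3: Jensen's inequality.** On $E_i$ we have $f(\bar X)=\mathbb E[\ell_i(X)\mid\xi']$. Outside all the $E_i$ we have $f(\bar X)=g(\bar X)\le\mathbb E[g(X)\mid\xi']$. Thus

$$
f(\bar X)\le\mathbb E[g(X)+Q\mid\xi'].
$$

Let $\psi(t)=t^2$ on $[0,d^6]$, continued along its tangent for $t>d^6$. This function is convex, increasing, and $2d^6$-Lipschitz. Therefore

$$
\mathbb E\psi(f(\bar X))\le\mathbb E\psi(g(X))+2d^6\,\mathbb EQ=\mathbb E\psi(g(X))+o(1).
$$

Apply (A.3) to $\phi=\psi(f)$. Its second moment is bounded by a power of $d$, and $\mathbb E\psi(g(X))\le CM^2=o((\log d)^{1/4})$. We obtain $\mathbb E\psi(f(X))\le\mathbb E\psi(g(X))+o(1)$. Finally,

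$$
(f-g)^2\le\psi(f)-\psi(g)+\ell_*^2\,1\{\ell_*>d^6\},
$$

and the last term has mean $O(d^{-2})$ by (A.2). ∎

### A.4 Every band can be fitted

**Lemma 3.** *Fix $C_1$. Uniformly over $k\ge n/B^2$ and deterministic $g\in\mathcal G_K$ with $\mathcal L_k(g)\le C_1$,*

$$
\mathbb ER_N+\tfrac13\,\mathbb E\|f^*-u_{g,k}\|_N^2\le\mathcal L_k(g)+o(1).
$$

*Proof.* Write $G=g^{[k]}$ and $g_M=g\vee(-M)$, and put

$$
u=u_{g,k}=g\vee(y\wedge G),\qquad\tilde u=g\vee[y\wedge G]_M .
$$

**Step 1: a feasible function close to $\tilde u$.** Flatten all admissible hyperplanes with $c=-M$, and let $G'$ be the supremum of the results. A flattened hyperplane exceeds $g_M$ only where the original exceeds $g$. For each observation, choose a flattened hyperplane $\ell_i$, lowered by a constant if necessary, whose value at $x_i$ is within $1/d$ of $y_i\wedge M\wedge G'(x_i)$. Make this choice as a function of $(x_i,y_i)$ alone. Put $f=g_M\vee\max_i\ell_i\in\mathcal G_K$. Then

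$$
0\le f(x_i)-g_M(x_i)\vee\ell_i(x_i)\le\big(\max_{j\ne i}\ell_j(x_i)-g_M(x_i)\big)_+ .
$$

The point $x_i$ is independent of the other hyperplanes, and $\mathbb Eg(X)_+^2\le2C_1+2\mathbb EY^2$. By Lemma 2, the right side tends to zero in mean square.

By Lemma 1, $g_M(x_i)\vee\ell_i(x_i)$ differs from $\tilde u(x_i,y_i)$ by at most $1/d+2M1_S(x_i)$, where $S$ is deterministic and $\mu(S)\le8M/\sqrt d$. Hence $\mathbb E\|f-\tilde u\|_N^2\to0$, and (A.1) gives

$$
\mathbb ER_N+\mathbb E\|f^*-\tilde u\|_N^2\le\mathbb E(Y-\tilde u)^2+o(1).\tag{A.4}
$$

**Step 2: removing the truncation.** If $u<\tilde u$, then $\tilde u=-M$. If $u>\tilde u$, then $M\le\tilde u<u\le y$. In both cases $(y-\tilde u)(\tilde u-u)\ge-(|y|-M)_+|\tilde u-u|$. Expanding $(y-u)^2$ around $\tilde u$ gives

$$
(y-\tilde u)^2+\tfrac12(\tilde u-u)^2\le(y-u)^2+2(|y|-M)_+^2 .
$$

Take expectations, combine with (A.4), and use $(s+t)^2\le3s^2+\frac32t^2$. ∎

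### A.5 Every fit gives a band

**Lemma 4.** *Let $k=N/B^2$. Let $f$ be a random maximum of at most $N$ functions $\ell_i\in\mathcal A_K$, with $\|y-f\|_N=O_P(1)$. Then there is a random $\hat g\in\mathcal G_K$ such that*

*(a) $\mathcal L_k(\hat g)\le\|y-f\|_N^2+o_P(1)$;*

*(b) $f(X)\vee Y-\hat g(X)\vee Y\to0$ in probability.*

*Proof.* **Step 1: flattening and rounding.** With probability tending to one, all sample points have norm at most $n$, and some sample point satisfies $\|x_j\|\le d$ and $f(x_j)\le d$. We work on this event. Flatten the $\ell_i$ with $c=M$, so that

$$
\ell_i\wedge M\le\ell_i^M\le\ell_i\vee M .
$$

Evaluating at $x_j$ gives $\ell_i^M(0)\le2d^3$. Discard the indices with $\ell_i^M(0)<-n^2$. For these, both $\ell_i$ and $\ell_i^M$ are below $-M$ on $\{\|x\|\le n\}$.

Consider the members of $\mathcal A_K$ with slope of norm at most $d^2$ and intercept in $[-n^2,2d^3]$. Fix a deterministic $1/n$-net of them, of log-cardinality at most $Cd\log n$. Round each remaining $\ell_i^M$ to a member $\tilde\ell_i$ of the net, so that $|\tilde\ell_i-\ell_i^M|\le(1+\|x\|)/n$.

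**Step 2: greedy selection.** Start with $g'\equiv-M$. While some $i$ satisfies $\mu(\tilde\ell_i>g'+1/d)>1/k$, select it and replace $g'$ by $g'\vee\tilde\ell_i$. Each step increases $\int g'\,d\mu$ by at least $1/(dk)$, and this integral never exceeds $Cd^3$. The procedure therefore stops after at most $Cd^4k\le N/B$ steps.

Let $\hat g=g'+1/d$ at termination. Then every $\tilde\ell_i$, selected or not, is admissible for $\hat g$ at level $k$. Moreover, $\hat g$ belongs to a deterministic finite class $\mathcal N$ with

$$
\log|\mathcal N|\le CNd\log n/B,
$$

all of whose members lie between $-M$ and $3d^3+d^2\|x\|$.

**Step 3: the band on the sample.** Let $S$ be the set given by Lemma 1 for the selected $\ell_i$. The maximum of the selected $\ell_i^M$ is at most $f\vee(-M)$ outside $S$, and at most $f\vee M$ on $S$. Put $e(x)=1/d+(1+\|x\|)/n+2M1_S(x)$. At every sample point,

$$
\hat g\le f\vee(-M)+e,\qquad\hat g^{[k]}\ge[f]_M-e,
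$$

and consequently

$$
\operatorname{dist}\big([y]_M,[\hat g,\hat g^{[k]}]\big)\le|[y]_M-f|+e.\tag{A.5}
$$

The set $S$ is the difference of two intersections of at most $N/B$ halfspaces. By the VC inequality, its empirical probability is at most $8M/\sqrt d+O_P(\sqrt{d\log n/B})$. Hence $\|e\|_N=o_P(1)$.

**Step 4: generalization.** For $g\in\mathcal N$, let $\Lambda_g(x,y)=\operatorname{dist}([y]_M,[g(x),g^{[k]}(x)])^2$. This is a deterministic function with $\mathbb E\Lambda_g^2\le Cd^{12}$. By the lower tail bound, the probability that some $g\in\mathcal N$ has an empirical mean of $\Lambda_g$ below $\mathbb E\Lambda_g-1/d$ is at most

$$
\exp\{CNd\log n/B-N/(Cd^{14})\}\to0 .
$$

Apply this to $\hat g$ and use (A.5). Replacing $[y]_M$ by $y$ changes both root mean squares by $o_P(1)$, by A2. This proves (a).

**Step 5: predictions.** By (a), $\int\hat g_+^2\,d\mu=O_P(1)$. Conditionally on the data, Lemma 2 applies to $\hat g$ and all the $\tilde\ell_i$. Hence $\max_i\tilde\ell_i(X)\le\hat g(X)+o_P(1)$. By construction, $\hat g\le(-M)\vee\max_i\tilde\ell_i+1/d$. Step 1 and Lemma 1, applied to the whole family, now give

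$$
[f(X)]_M-[\hat g(X)]_M\to0\quad\text{in probability.}
$$

With probability tending to one, $\hat g(X)\le M-1$ and $Y\ge-M$. This proves (b). ∎

### A.6 Proof of Theorem 1

*Proof.* Put $m=n/B^2$ and $n'=nB^2$. Apply Lemma 4(a) to exact solutions with sample sizes $n$ and $n'$. This gives

$$
V_m\le\mathbb ER_n+o(1),\qquad V_n\le\mathbb ER_{n'}+o(1).
$$

Lemma 3 with $k=m$ shows that both $\mathbb ER_n$ and $\mathbb ER_{n'}$ are at most $V_m+o(1)$. Since $V_m\le V_n$, these four quantities agree up to $o(1)$.

Lemma 3 with $k=N=n$ now gives $\mathbb E\|f^*-u_{g,n}\|_n^2\to0$. By (A.1), a near-solution satisfies $\mathbb E\|\hat f_n-f^*\|_n^2\to0$. This proves (i).

For (ii), let $\hat g$ be given by Lemma 4 for $\hat f_n$. Then

$$
V_m\le\mathcal L_m(\hat g)\le\|y-\hat f_n\|_n^2+o_P(1).
$$

The variable $\|y-\hat f_n\|_n^2-V_m$ has mean tending to zero. Its negative part is bounded and tends to zero in probability. Hence it tends to zero in $L^1$, and $\mathcal L_m(\hat g)-V_n=o_P(1)$.

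Apply Lemma 3 to $(g,n)$ and to $(g',m)$, and use the triangle inequality. Uniformly over deterministic $g'$ with bounded loss,

$$
\mathbb E\big(u_{g,n}(X,Y)-u_{g',m}(X,Y)\big)^2\le6\{\mathcal L_n(g)+\mathcal L_m(g')-2V_n\}+o(1).
$$

This inequality no longer involves the sample, so we may substitute $g'=\hat g$. Since $u_{g,k}\vee y=g\vee y$, we obtain $\hat g(X)\vee Y-g(X)\vee Y\to0$ in probability. Lemma 4(b) completes the proof of (ii).

For (iii), fix $A$. If $f_0(X)\le A$ and $\varepsilon\le t-A$, then $Y\le t$, and so

$$
|\hat f_n(X)\vee t-g(X)\vee t|\le|\hat f_n(X)\vee Y-g(X)\vee Y| .
$$

The event $\{\varepsilon\le t-A\}$ has a fixed positive probability and is independent of $X$ and the data. By (ii), the left side therefore tends to zero in probability on $\{f_0(X)\le A\}$. Since $f_0(X)$ is bounded in probability, we may let $A\to\infty$. ∎

### A.7 Proof of Theorem 2

Let $w$ be a differentiable convex function on $\mathbb R$. Suppose that, on the support of $\nu$, it is $C^2$ with $c_0(1+|t|)^{-3}\le w''(t)\le C$. Define

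$$
W(x)=\frac1{\sqrt d}\sum_{k=1}^d\Big(w(x(k))-\int w\,d\nu\Big),\qquad
D(x',x)=W(x')-W(x)-\nabla W(x)^T(x'-x).
$$

**Lemma 5.** *Fix $\theta>0$ with*

$$
\theta<\liminf\ \sqrt d\,n^{-2/d}\,\frac{\exp\{2h(\nu)+\int\log w''\,d\nu\}}{4\pi e}.
$$

*Then $\mu\{x':D(x',X)<\theta\}\le1/n$ with probability tending to one.*

*Proof.* Let $p$ be the density of $\nu$, and put

$$
D_1(s,t)=w(s)-w(t)-w'(t)(s-t),\qquad J_\lambda(t)=\sqrt\lambda\int e^{-\lambda D_1(s,t)}p(s)\,ds .
$$

On the support, $D_1(s,t)\ge\frac12c_0(2+|t|)^{-3}\min\{(s-t)^2,|s-t|\}$. Substitute $s=t+s'/\sqrt\lambda$. This shows that $J_\lambda(t)\le C(2+|t|)^3$ for $\lambda\ge1$. By dominated convergence, it also shows that $J_\lambda(t)\to p(t)\sqrt{2\pi/w''(t)}$ for $\nu$-almost every $t$. Monotone convergence then gives

$$
\int\sup_{\lambda\ge\lambda_0}\log J_\lambda\,d\nu\ \downarrow\ \tfrac12\log(2\pi)-h(\nu)-\tfrac12\int\log w''\,d\nu\qquad(\lambda_0\to\infty).
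$$

Take $\lambda=\sqrt d/(2\theta)$. Markov's inequality gives

$$
\mu\{D(\cdot,X)<\theta\}\le(e/\lambda)^{d/2}\prod_kJ_\lambda(X(k)).
$$

Apply the law of large numbers for fixed $\lambda_0$, and then let $\lambda_0\to\infty$. We obtain

$$
\big(n\,\mu\{D(\cdot,X)<\theta\}\big)^{2/d}\le\frac{4\pi e\,\theta\,n^{2/d}}{\sqrt d}\exp\Big\{-2h(\nu)-\int\log w''\,d\nu+o_P(1)\Big\}.
$$

The right side is less than one with probability tending to one. ∎

*Proof of Theorem 2.* First take $K=K_s$. Let $w(t)=(t+\sqrt{1+t^2})/2$, so that $0<w'<1$. Lemma 5 applies to every fixed $\theta$.

Fix $A>0$ and $\theta\ge2A/s$, and put $g=-A+(2A/\theta)W\in\mathcal G_{K_s}$. The tangent plane of $g$ at $x$, raised by $2A$, exceeds $g$ exactly on $\{D(\cdot,x)<\theta\}$. Hence $g^{[n]}(X)\ge g(X)+2A$ with probability tending to one, and

$$
\mathcal L_n(g)^{1/2}\le\{\mathbb E(|Y|-A)_+^2\}^{1/2}+CA/\theta+o(1).
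$$

Let $d\to\infty$, then $\theta\to\infty$, then $A\to\infty$. This gives $V_n\to0$. By Theorem 1(i), $\mathbb ER_n\to0$ for $K_s$.

Enlarging $K$ can only decrease $R_n$. Each version of (2) in the theorem thus has vanishing expected training error, so it is a near-solution for $K=\mathbb R^d$. The same holds for PCR, whose training error is at most the value of (1) for $K_s$ plus $\lambda s^2$, for every $s>0$.

For $K=\mathbb R^d$ we also have $V_n\to0$. Theorem 1(ii) therefore gives $(\hat f_n(X)-Y)_+\to0$ in probability. For all $t$ and $A$, independence yields

$$
\mathbb P(\hat f_n(X)>t,\ f_0(X)\le A)\,\mathbb P(\varepsilon\le t-A-1)\le\mathbb P(\hat f_n(X)>Y+1)\to0 .
$$

The second factor on the left is a positive constant. Letting $A\to\infty$ proves $\mathbb P(\hat f_n(X)>t)\to0$. ∎

### A.8 Two lemmas for Theorem 3

**Lemma 6.** *Problem (5) has a unique maximizer $a$. The function $v=a''$ is convex, with $\int v=0$ and $\int v^2=1$. For every $\delta>0$ there are $w,b\in C^\infty[0,1]$ such that*

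*(a) $w''>0$, $\|w-v\|_2\le\delta$, and $\int\log w''\ge-\int\log a-\delta$;*

*(b) $b>0$ on $(0,1)$, $b$ is a multiple of $t^2(1-t)^2$ near the endpoints, $\|b''\|_2=1$, $\|b''-v\|_2\le\delta$, and $\int\log b\ge\int\log a-\delta$.*

*Proof.* The objective is strictly concave, and it is finite at $t^2(1-t)^2$. Since $\|b\|_\infty\le\|b''\|_2$, a maximizing sequence is bounded in $H^2$. A subsequence converges weakly and uniformly, and Fatou's lemma shows that its limit is a maximizer. Optimality under scaling gives $\int v^2=1$, and the boundary conditions give $\int v=0$. Comparing $a$ with $a+s\phi$ as $s\downarrow0$ gives

$$
\int\phi/a\le\int v\phi''\qquad\text{for all }0\le\phi\in C_c^\infty(0,1).\tag{A.6}
$$

In particular, $v$ is convex.

For (a), fix a probability density $\chi\in C_c^\infty(0,1)$. For small $r>0$ put $\phi_t(s)=r^{-1}\chi((s-(1-r)t)/r)$ and $w(t)=\int v\phi_t$. Then $w$ is smooth, and $w\to v$ in $L^2$ as $r\to0$. By (A.6),

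$$
w''(t)\ge(1-r)^2\int\phi_t/a>0 .
$$

Jensen's inequality gives $\log w''(t)\ge2\log(1-r)-\int\phi_t\log a$. The function $s\mapsto\int_0^1\phi_t(s)\,dt$ is bounded by $1/(1-r)$ and tends to one. Since $\log a$ is integrable, integration in $t$ proves (a).

For (b), extend $a$ by zero, shrink its support slightly, and mollify. This gives nonnegative $b_j\in C_c^\infty(0,1)$ with $b_j\to a$ in $H^2$. For fixed $r>0$, dominated convergence gives

$$
\int\log\{b_j+rt^2(1-t)^2\}\to\int\log\{a+rt^2(1-t)^2\}\ge\int\log a .
$$

Take $r$ small and $j$ large, and normalize. ∎

**Lemma 7.** *In the setting of Theorem 3, fix $\kappa'>\kappa$ and $t_1,t_2\in\mathbb R$, and put $\Delta_j=\kappa'+t_j$. There are a vector field $m$ and random vectors $X_j=X+t_jm(X)+\eta$, for $j=1,2$, with the following properties.*

*(a) Given $X$, the coordinates of $\eta$ are independent and centered, with kurtosis at most $4$.*

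*(b) $Z(X_j)-Z(X)\to\Delta_j$ in probability.*

*(c) The density $r_j$ of $X_j$ relative to $\mu$ satisfies $\log r_j(X)-\Delta_jZ(X)+\Delta_j^2/2\to0$ in probability.*

*(d) The conditional density $q_j(X,\cdot)$ of $X_j$ relative to $\mu$ satisfies $\mathbb P(q_j(X,X_j)>n/d)\to0$.*

*For normal covariates, we also have $\|m(X)\|\to1/\sqrt2$ in probability.*

*Proof.* **Normal covariates.** Take $m(x)=x/\sqrt{2d}$ and an independent $\eta\sim N(0,\kappa'\sqrt{2/d}\,I)$. Expanding $\|X_j\|^2$ gives (b). The coordinates of $X_j$ are i.i.d. centered normal with variance $1+\Delta_j\sqrt{2/d}+O(1/d)$, which gives (c). By the law of large numbers,

$$
q_j(X,X_j)^{2/d}=(1+o_P(1))\frac{\sqrt d}{\sqrt2\,\kappa'} .
$$

Hence $(q_j/n)^{2/d}\to\kappa/\kappa'<1$, which gives (d).

**Uniform covariates.** Take $b$ from Lemma 6 and put $Z_b(x)=d^{-1/2}\sum_kb''(x(k))$. Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d. normal variables conditioned on a large symmetric interval and scaled to variance one. With $\epsilon=d^{-1/4}$, define

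$$
X_j(k)=X(k)-\epsilon^2t_j\,b'(X(k))+\epsilon\sqrt{2\kappa'b(X(k))}\,\omega_k .
$$

Both $\sqrt b$ and $b'$ are smooth on $[0,1]$ and vanish at the endpoints. For small $\epsilon$ and each value of $\omega_k$, the map $X(k)\mapsto X_j(k)$ is therefore a diffeomorphism of $[0,1]$. Hence the density of $X_j(k)$ is jointly smooth in its argument and $\epsilon$. For smooth $\phi$, Taylor expansion and integration by parts give

$$
\mathbb E\phi(X_j(k))-\int\phi=\epsilon^2\int(\kappa'b\phi''-t_jb'\phi')+O(\epsilon^3)=\epsilon^2\Delta_j\int b''\phi+O(\epsilon^3).\tag{A.7}
$$

So the density equals $1+\epsilon^2\Delta_jb''+O(\epsilon^3)$ uniformly, and the remainder integrates to zero. Summing the logarithms over $k$ gives (c) with $Z_b$ in place of $Z$.

Now take $\phi=b''$ in (A.7). The i.i.d. variables $b''(X_j(k))-b''(X(k))$ have mean $\epsilon^2\Delta_j+O(\epsilon^3)$ and variance $O(\epsilon^2)$. This gives (b) for $Z_b$.

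By the law of large numbers,

$$
\Big(\frac{q_j(X,X_j)}n\Big)^{2/d}\to\frac\kappa{\kappa'}\cdot\frac{2\pi e}{e^{2h(\omega)}}\cdot\exp\Big\{\int\log a-\int\log b\Big\}.
$$

The limit is less than one if the interval is large and $\delta$ is small. This gives (d).

Finally, let $\delta$ tend to zero so slowly with $d$ that these conclusions persist. Then $Z_b-Z\to0$ in $L^2(\mu)$, so (c) holds for $Z$. By contiguity, $Z_b(X_j)-Z(X_j)\to0$ in probability, so (b) holds for $Z$ as well. ∎

### A.9 Proof of Theorem 3

*Proof.* Write $\tilde Y=F(\zeta)+\varepsilon$. We have $Z(X)\Rightarrow\zeta$, and $Z(X)^2$ is uniformly integrable. Assumption A4 holds because $\kappa<\infty$.

**Step 1: the one-dimensional problem.** By monotonicity, a sequence in $\mathcal H_L$ with bounded loss in (6) is bounded at every point. It therefore has a locally uniformly convergent subsequence, and Fatou's lemma gives a minimizer $\varphi$. Adding constants to $\varphi$ shows that $\mathbb EU=\mathbb EF(\zeta)$.

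Fix a finite $c$ with $0<c\le L/\sqrt2$, and put $\varphi_s(z)=(1-s)F(z)+scz$. The variable $\varphi_s(\zeta)+sc\kappa1\{\varepsilon>0\}$ lies in the band of $\varphi_s$. Its mean squared distance from $\tilde Y$ is

$$
\mathbb E\varepsilon^2-2sc\kappa\,\mathbb E\varepsilon_++O(s^2).
$$

Hence $V<\mathbb E\varepsilon^2$, so $U$ is not a function of $\zeta$ alone. Since $U\ge\varphi(\zeta)$, we conclude that $\mathbb E\varphi(\zeta)<\mathbb EU=\mathbb EF(\zeta)$.

**Step 2: bands that attain $V$.** Let $\varphi_R$ equal $\varphi$ on $[-R,R]$, be constant to the left, and follow a tangent at $R$ to the right. It is Lipschitz. Define $U_R$ as $U$, with $\varphi_R$ in place of $\varphi$. We have

$$
\varphi_R(\zeta)\le U\vee\varphi(0),\qquad\varphi_R(\zeta+\kappa)\ge U\wedge\varphi(0).
$$

Thus $|U_R|\le|\tilde Y|+|U|+|\varphi(0)|$, and $U_R\to U$ in $L^2$.

Fix $\delta>0$ and put $\theta=\kappa e^{-2\delta}$. For uniform covariates, take $w$ from Lemma 6, extended along its tangents. For normal covariates, take $w=v$. In both cases Lemma 5 applies to $\theta$. Put $g=\varphi_R(W)/(1+\delta)$. For a point $x$, consider a supporting hyperplane at $x$ of

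$$
x'\mapsto\varphi_R\big(W(x)+\nabla W(x)^T(x'-x)+\theta\big)/(1+\delta).
$$

It exceeds $g$ only where $D(x',x)<\theta$. Therefore $g^{[n]}\ge\varphi_R(W+\theta)/(1+\delta)$ on a set whose probability tends to one. Let $G$ equal this lower bound on that set, and let $G=g$ elsewhere.

If $L<\infty$, first replace $W=Z$ by the supremum of its tangent planes at points of norm at most $(1+\delta)\sqrt d$. The new function is $\sqrt2(1+\delta)$-Lipschitz, so all the slopes above lie in $K$. It differs from $Z$ by $o(1)$ in $L^2(\mu)$. For $\|x\|\le(1+\delta/2)\sqrt d$ and large $d$, the convex set $\{D(\cdot,x)<\theta\}$ is unchanged, because it is a ball of radius $O(d^{1/4})$ inside the region where the two functions agree.

In all cases, $g$ and $G$ are within $C_R\delta+o(1)$ of $\varphi_R(Z)$ and $\varphi_R(Z+\kappa)$ in $L^2(\mu)$. Let $d\to\infty$, then $\delta\to0$, then $R\to\infty$, and take a diagonal sequence. We obtain $g\in\mathcal G_K$ and $G$, with $g\le G\le g^{[n]}$, such that

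$$
g(X)-\varphi(Z(X))\to0,\qquad G(X)-\varphi(Z(X)+\kappa)\to0\quad\text{in probability.}\tag{A.8}
$$

Moreover, $u'=\operatorname{med}\{g(X),Y,G(X)\}$ satisfies

$$
\mathbb E(Y-u')^2\to V,\qquad\mathbb E(u'-f_0(X))^2\to\mathbb E(U-F(\zeta))^2.\tag{A.9}
$$

**Step 3: the limit of an arbitrary band.** Steps 3–5 prove $\liminf V_n\ge V$. Pass to a subsequence along which $\mathcal L_n(g_0)\to\liminf V_n$ for some $g_0\in\mathcal G_K$. Fix $A$ and put

$$
g_-=g_0\vee(-A),\qquad g_+=g_0\vee[g_0^{[n]}]_A .
$$

Both functions are bounded in $L^2(\mu)$. Along a further subsequence,

$$
(Z(X),g_-(X),g_+(X))\Rightarrow(\zeta,\Gamma_-,\Gamma_+).
$$

Let $\gamma_\pm(z)=\mathbb E[\Gamma_\pm\mid\zeta=z]$, so that $\gamma_-\le\gamma_+$. The truncation increases the distance of $Y$ from the band by at most $(|Y|-A)_+$. The function $(s-y)_+^2+(y-t)_+^2$ is convex in $(s,t)$, and $\varepsilon$ is independent of the limit triple. Fatou's lemma and Jensen's inequality give

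$$
\big\{\mathbb E\operatorname{dist}(\tilde Y,[\gamma_-(\zeta),\gamma_+(\zeta)])^2\big\}^{1/2}\le(\liminf V_n)^{1/2}+\{\mathbb E(|\tilde Y|-A)_+^2\}^{1/2}.\tag{A.10}
$$

**Step 4: an inequality between the two edges.** Fix $\kappa'>\kappa$, real numbers $t_1,t_2$, and positive weights $p_1,p_2$ with sum one. Put $\bar t=p_1t_1+p_2t_2$, and require $\bar t=0$ if $L=\infty$. With the convention $\infty\cdot0=0$, we claim that for almost every $z$,

$$
\gamma_+(z)\le\sum_{j=1}^2p_j\,\gamma_-(z+\kappa'+t_j)+L|\bar t|/\sqrt2.\tag{A.11}
$$

Take $X_1,X_2$ from Lemma 7. Let $J$ be an independent index with probabilities $p_1,p_2$, and put $X'=X_J$. For each $x$, choose $\ell_x\in\mathcal A_K$, with slope $\beta_x$, such that

$$
\ell_x(x)\ge g_+(x)-1/d,\qquad\mu(\ell_x>g_-)\le1/n .
$$

Either an admissible hyperplane for $g_0$ or the constant $-A$ will do. By Lemma 7(d), $\mathbb P(\ell_X(X')>g_-(X'))\le o(1)+1/d$. Hence

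$$
g_-(X')\ge g_+(X)+\Xi-L|\bar t|/\sqrt2-o_P(1),\qquad\Xi=\beta_X^T(X'-\mathbb E[X'\mid X]).\tag{A.12}
$$

Given $X$, the variable $\Xi$ is a sum of independent centered variables with bounded kurtosis. Writing $\varsigma^2=\mathbb E[\Xi^2\mid X]$, we therefore have $\mathbb E[\Xi^4\mid X]\le C\varsigma^4$. Hölder's inequality gives $\mathbb E[\Xi_+\mid X]\ge\varsigma/(2\sqrt C)$. The Paley–Zygmund inequality then gives $\mathbb P(\Xi\ge c_0\varsigma\mid X)\ge c_0$. By contiguity, $g_-(X')$ is bounded in probability. So (A.12) forces $\varsigma$, and hence $\Xi$, to be bounded in probability.

Pass to a subsequence along which $(Z(X),g_+(X),\varsigma,\Xi,J,g_-(X'))$ converges in law, say to $(\zeta,\Gamma_+,\varsigma_0,\Xi_0,J,\Gamma')$. The variables $\Xi$ are uniformly integrable wherever $\varsigma$ is bounded. Thus $\mathbb E[\Xi_0\mid\zeta,\Gamma_+,\varsigma_0]=0$. Since $\Gamma'\ge-A$, we may condition the limit of (A.12) first on $(\zeta,\Gamma_+,\varsigma_0)$ and then on $\zeta$. This gives

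$$
\mathbb E[\Gamma'\mid\zeta]\ge\gamma_+(\zeta)-L|\bar t|/\sqrt2 .
$$

By Lemma 7(b), (c) and Le Cam's lemmas, the law of $(\zeta+\Delta_j,\Gamma')$ given $J=j$ is the law of $(\zeta,\Gamma_-)$ weighted by $e^{\Delta_jz-\Delta_j^2/2}$. The weight depends only on $z$, so it leaves conditional means given $z$ unchanged. Thus $\mathbb E[\Gamma'\mid\zeta,J=j]=\gamma_-(\zeta+\Delta_j)$, which proves (A.11).

**Step 5: a convex function separating the edges.** Convolve $\gamma_\pm$ with a smooth probability density supported on $[-\delta,\delta]$. The resulting continuous functions $\gamma_\pm^\delta$ satisfy (A.11) for every $z$ and all permitted parameters. Define

$$
\psi_\delta(s)=\inf\Big\{p\gamma_-^\delta(z_1)+(1-p)\gamma_-^\delta(z_2)+\frac L{\sqrt2}(s-\bar z)_+\Big\},\qquad\bar z=pz_1+(1-p)z_2,
$$

where the infimum is over $0<p<1$ and $z_1,z_2\in\mathbb R$. Clearly $\psi_\delta\le\gamma_-^\delta$.

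We also have $\gamma_+^\delta(z)\le\psi_\delta(z+\kappa)$. To see this, use (A.11) with $t_j=z_j-z-\kappa'$. If $\bar z>z+\kappa$, take $\kappa'=\bar z-z$, so that $\bar t=0$. The case $\bar z=z+\kappa$ follows by continuity. If $\bar z<z+\kappa$, only $L<\infty$ matters, and we let $\kappa'\downarrow\kappa$.

Thus $\psi_\delta$ is finite. It is the infimal convolution of the convex envelope of $\gamma_-^\delta$ with $s\mapsto Ls_+/\sqrt2$, so it belongs to $\mathcal H_L$. As $\delta\to0$, we have $\gamma_\pm^\delta\to\gamma_\pm$ almost everywhere. The two bounds and monotonicity then make the $\psi_\delta$ locally uniformly bounded. A subsequence converges to some $\psi\in\mathcal H_L$ with

$$
\psi(z)\le\gamma_-(z)\le\gamma_+(z)\le\psi(z+\kappa)\quad\text{for almost every }z .
$$

The left side of (A.10) is therefore at least $V^{1/2}$. Letting $A\to\infty$ gives $\liminf V_n\ge V$.

**Step 6: conclusion.** For the sequence $g$ of Step 2,

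$$
V_n\le\mathcal L_n(g)\le\mathbb E(Y-u')^2\to V .
$$

Hence $V_n\to V$, and Theorem 1 applies to $g$. Put $u=u_{g,n}(X,Y)$. Whenever $u\ne u'$, we have $u'<u\le Y$. Consequently

$$
\mathbb E(u-u')^2\le\mathbb E(Y-u')^2-\mathcal L_n(g)\to0 .
$$

Parts (i) and (ii) now follow from Theorem 1(i), (A.8), and (A.9). Since $\varphi(Z(X))$ is bounded in probability, part (iii) follows from Theorem 1(iii), (A.8), and Step 1. ∎
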